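\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Co}[Th]{Corollary}
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Rem}[Th]{Remark}
\newenvironment{pf}{\noindent{\bf Proof:~}}{\hfill$\Box$\par\medskip}
\newcommand{\PoA}{\mathrm{PoA}}

\begin{document}

\title{A short proof of the limit formula for the price of anarchy in a single server loss system with travel costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

Hassin, Nowik and Shaki studied an M/G/1/1 loss system in which customers arrive from distance $y$ with intensity $h(y)$, pay a linear travel cost, and in equilibrium join from all distances up to $x_e$. Their main theorem is a formula for the limit of the price of anarchy (PoA) as $x_e\to\infty$, when the total arrival rate is infinite. Their proof characterizes the socially optimal threshold and estimates its growth. We prove the theorem by one chain of inequalities that needs neither step. The argument applies to finite and infinite total rates alike, and shows that the expression in their formula bounds PoA from above before any limit is taken. We then deduce their criteria for computing and comparing limits. For a system with a queue, exponential service and constant intensity, we shorten their proof that PoA is unbounded.

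\medskip
\noindent{\bf Keywords:} price of anarchy, loss system, travel costs, observable queue.

\section{Introduction}

A customer who joins a service system ignores the harm that this does to later arrivals. Naor \cite{N} made this precise for the observable M/M/1 queue, and the books \cite{HH,H} survey the work that followed. The resulting loss is measured by the price of anarchy, the optimal social welfare divided by the equilibrium welfare. Gilboa-Freedman, Hassin and Kerner \cite{GHK} analyse this ratio in Naor's model, where all customers value the service equally.

Hassin, Nowik and Shaki \cite{HNS} let valuations differ through the cost of travelling to the server. Customers within distance $x$ arrive at rate $\lambda(x)=\int_0^x h(y)\,dy$, and a selfish customer joins an idle server if her distance is at most a threshold $x_e$. The main result of that paper, Theorem~3.6, concerns the loss system. It says that if $\int_0^\infty h(y)\,dy=\infty$, then
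\begin{equation}\label{formula}
\lim_{x_e\to\infty}\PoA(h,x_e)=\lim_{x_e\to\infty}Q(x_e),
\qquad\text{where}\quad
Q(x)=\frac{\int_0^{x}h(y)\,dy}{\int_0^{x}\left(1-\frac yx\right)h(y)\,dy},
\end{equation}
and that the existence of either limit implies the existence of the other. Moshkovitz, Nowik and Shaki \cite{MNS} later extended the model to two servers. We know of no proof of \eqref{formula} other than the original one. All our references to \cite{HNS} are to its arXiv version.

The original proof works through the optimal threshold $x^*$. It differentiates the welfare, obtains an integral equation for $x^*$, and inverts it to show that $x^*\to\infty$ (Proposition~3.1 there). A second argument gives $x^*/x_e\to0$ (Proposition~3.3). These two facts are used to estimate the welfare at $x^*$, and one more estimate removes a lower order term. The case of a finite total rate has a separate proof (Theorem~3.4).

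We avoid locating the optimum. No customer gains more than one who lives next to the server, and this bounds the optimal welfare from above. Any threshold at all bounds it from below, and the threshold $\sqrt{x_e}$ already matches the upper bound asymptotically.

Both ingredients have precedents. The bounds that we use on a customer's gain appear, for the threshold $x^*$, in inequality~(14) of \cite{HNS}. Comparing a simple admission rule with an upper bound on all rules is a familiar method for loss systems; see, for example, Levi and Radovanovi\'c \cite{LR}. Our contribution is to observe that together they make the whole analysis of $x^*$ unnecessary.

Section~\ref{model} describes the model. Theorem~\ref{main} proves \eqref{formula} in a stronger form: for every nonzero intensity, $\PoA\le Q$ wherever PoA is defined, and $\PoA/Q\to1$ even if neither has a limit. The rest of Section~\ref{loss} draws consequences from the theorem and plays no part in its proof. Section~\ref{queue} treats the system with a queue.

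\section{Model description}\label{model}

We use the model of \cite{HNS}, with one server placed at the origin.
\begin{enumerate}
\item The intensity function $h\ge0$ is integrable on every interval $[0,x]$ and is not zero almost everywhere.
\item Customers within distance $x$ form a Poisson stream of rate $\lambda(x)=\int_0^xh(y)\,dy$.
\item Service times are independent and identically distributed, with mean $1/\mu$.
\item A served customer receives $R$. She pays $c_w>0$ per unit of time in the system and $c_t>0$ per unit of distance, where $R>c_w/\mu$. Travel takes no time.
\item Knowing her distance and the number of customers present, she joins or balks so as to maximize her expected gain. Balking yields $0$.
\end{enumerate}
Throughout, $h$ and $\mu$ are held fixed when limits are taken, and limits may be infinite.

\section{A loss system}\label{loss}

Suppose that a customer can join only when the server is idle. If she joins from distance $y$, her expected gain is
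\[
R-\frac{c_w}{\mu}-c_ty=c_t(x_e-y),\qquad\text{where}\quad x_e=\frac{R\mu-c_w}{c_t\mu}.
\]
Thus $x_e$ is the equilibrium threshold.

When customers are admitted up to distance $x$, idle periods of mean $1/\lambda(x)$ alternate with services of mean $1/\mu$. The idle probability and the throughput are therefore
\[
\pi_0(x)=\frac{\mu}{\mu+\lambda(x)},\qquad
\theta(x)=\pi_0(x)\lambda(x)=\frac{\mu\lambda(x)}{\mu+\lambda(x)}.
\]
The function $\theta$ is nondecreasing, at most $\mu$, and not identically zero. Hence it has a finite positive limit at infinity.

The social welfare per unit of time is
\begin{equation}\label{S}
S(x)=c_t\,\pi_0(x)\int_0^x(x_e-y)h(y)\,dy.
\end{equation}
Thresholds above $x_e$ cannot improve on $x_e$, since they only lower $\pi_0$ and add negative gains. As in \cite{HNS}, the price of anarchy is thus
\[
\PoA(h,x_e)=\frac{S^*}{S(x_e)},\qquad\text{where}\quad S^*=\max_{0\le x\le x_e}S(x).
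\]
Both $\PoA(h,x_e)$ and $Q(x_e)$ are defined when $\lambda(x_e)>0$. This holds for all large $x_e$, and we assume it from now on.

\begin{Th}\label{main}
For every intensity function $h$,
\[
\PoA(h,x_e)\le Q(x_e)\qquad\text{and}\qquad
\lim_{x_e\to\infty}\frac{\PoA(h,x_e)}{Q(x_e)}=1.
\]
In particular, if either limit in \eqref{formula} exists, then both exist and they are equal.
\end{Th}

\begin{pf}
In \eqref{S} the factor $x_e-y$ lies between $x_e-x$ and $x_e$, so
\begin{equation}\label{basic}
c_t(x_e-x)\,\theta(x)\le S(x)\le c_tx_e\,\theta(x).
\end{equation}
Since $\theta$ is nondecreasing, every $a\in[0,x_e]$ satisfies
\[
c_t(x_e-a)\,\theta(a)\le S(a)\le S^*\le c_tx_e\,\theta(x_e).
\]
The last term equals $Q(x_e)S(x_e)$, by the definitions of $Q$ and $S$. Dividing by it gives
\begin{equation}\label{sandwich}
\Bigl(1-\frac a{x_e}\Bigr)\frac{\theta(a)}{\theta(x_e)}\le\frac{\PoA(h,x_e)}{Q(x_e)}\le1.
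\end{equation}
For $x_e\ge1$ take $a=\sqrt{x_e}$. As $x_e\to\infty$ the left side tends to $1$, because $\theta$ has a finite positive limit.
\end{pf}

\begin{Rem}\normalfont
The number $Q(x_e)$ is the largest possible gain, $c_tx_e$, divided by the mean gain of a customer who joins in equilibrium. When $x_e$ is large, a planner can keep almost all of the equilibrium throughput while admitting only customers whose gain is almost the largest. This is why the planner improves on the equilibrium by a factor of about $Q(x_e)$.
\end{Rem}

We turn to the consequences of the theorem. Put $F(x)=\int_0^x\lambda(u)\,du$. Changing the order of integration gives $F(x)=\int_0^x(x-y)h(y)\,dy$, and so
\begin{equation}\label{Qforms}
Q(x)=\frac{x\lambda(x)}{F(x)}=\frac{xF'(x)}{F(x)},
\qquad
\frac1{Q(x)}=\int_0^1\frac{\lambda(tx)}{\lambda(x)}\,dt.
\end{equation}
The first corollary recovers Theorems~3.4 and~3.17 of \cite{HNS}. Its second part uses L'H\^opital's rule twice, as they do. We use the form of the rule in which only the denominator has to tend to infinity \cite[Theorem~5.13]{R}.

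\begin{Co}\label{values}\
\begin{enumerate}
\item If $\int_0^\infty h(y)\,dy<\infty$, then $\PoA(h,x_e)\to1$ as $x_e\to\infty$.
\item Suppose that $\int_0^\infty h(y)\,dy=\infty$, that $h$ is positive and differentiable from some point on, and that $xh'(x)/h(x)\to\alpha$. Then $\PoA(h,x_e)\to2+\alpha$ as $x_e\to\infty$.
\end{enumerate}
\end{Co}

\begin{pf}
By Theorem~\ref{main} it suffices to find the limit of $Q$. In the first case the integrand in \eqref{Qforms} lies in $[0,1]$ and tends to $1$ for every $t>0$, so $Q\to1$ by bounded convergence. In the second case $\lambda$ and $F$ tend to infinity, and hence
\[
\lim\frac{xh}{\lambda}=\lim\frac{h+xh'}{h}=1+\alpha,
\qquad
\lim\frac{x\lambda}{F}=\lim\frac{\lambda+xh}{\lambda}=2+\alpha.
\]
\end{pf}

\begin{Ex}\normalfont
Let $h(y)=\beta y^\alpha$ with $\beta>0$ and $\alpha>-1$. Then $\lambda(tx)/\lambda(x)=t^{\alpha+1}$, so $Q\equiv\alpha+2$. The limit $\alpha+2$ found in \cite{HNS} is therefore also the supremum of PoA over all $x_e>0$. This supremum is $2$ for a uniformly populated line and $3$ for a uniformly populated plane.
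\end{Ex}

The three parts of the next corollary contain Theorems~3.11, 3.14 and~3.19 of \cite{HNS}, respectively. The last part does not need the monotonicity and differentiability assumed there.

\begin{Co}\label{compare}
Let $h,h_1,h_2$ be intensity functions with infinite integrals, and let $x_e\to\infty$.
\begin{enumerate}
\item If $h_1(x)/h_2(x)\to c\in(0,\infty)$, then $\PoA(h_1,x_e)/\PoA(h_2,x_e)\to1$.
\item If $h$ is nonincreasing from some point on, then $\limsup\PoA(h,x_e)\le2$. If $h$ is nondecreasing from some point on, then $\liminf\PoA(h,x_e)\ge2$.
\item If $h_1\le h_2$ from some point on and both limits $L_i=\lim\PoA(h_i,x_e)$ exist, then $L_1\le L_2$.
\end{enumerate}
\end{Co}

\begin{pf}
By Theorem~\ref{main} we may replace PoA by $Q$. Write $\lambda_i,F_i,Q_i$ for the functions that belong to $h_i$.

1. Given $\varepsilon>0$, we have $|h_1-ch_2|\le\varepsilon h_2$ from some point on, so $|\lambda_1-c\lambda_2|\le\varepsilon\lambda_2+O(1)$. Since $\lambda_2\to\infty$, it follows that $\lambda_1/\lambda_2\to c$. The same argument then gives $F_1/F_2\to c$, and so $Q_1/Q_2\to1$.

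2. Choose $M$ such that $h$ is monotone and positive on $[M,\infty)$, which is possible because its integral is infinite. By part~1 we may replace $h$ on $[0,M]$ by the constant $h(M)$. If $h$ is now nonincreasing, then $\lambda$ is concave with $\lambda(0)=0$. Thus $\lambda(tx)\ge t\lambda(x)$ for $0\le t\le 1$, and \eqref{Qforms} gives $Q\le2$. If $h$ is nondecreasing, then $\lambda$ is convex and both inequalities are reversed.

3. By \eqref{Qforms} and L'H\^opital's rule, $\ln F_i(x)/\ln x\to L_i$. The hypothesis gives $\lambda_1\le\lambda_2+O(1)$, and so $F_1\le F_2+O(x)$. Since $F_2(x)/x\to\infty$, we have $F_1\le2F_2$ for large $x$. Hence $L_1\le L_2$.
\end{pf}

Examples~3.15 and~3.16 of \cite{HNS} show that PoA may fail to have a limit. Theorem~\ref{main} leads to an exact criterion. For finite limits, the underlying statement about $Q$ is a case of Karamata's theorem on regularly varying functions and its converse \cite[Sections~1.5--1.6]{BGT}. We include the standard argument. Regular variation has also been used to study limits of PoA in routing games \cite{CCS}.

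\begin{Pro}\label{exist}
Let $h$ be an intensity function and let $0\le\gamma\le\infty$. Then $\PoA(h,x_e)\to1+\gamma$ as $x_e\to\infty$ if and only if
\[
\lim_{x\to\infty}\frac{\lambda(tx)}{\lambda(x)}=t^\gamma\qquad\text{for all }0<t<1,
\]
where $t^\infty=0$.
\end{Pro}

\begin{pf}
Again we may replace PoA by $Q$. The condition is sufficient by bounded convergence in \eqref{Qforms}. Conversely, let $Q\to1+\gamma$ and fix $t\in(0,1)$. If $\gamma<\infty$, then \eqref{Qforms} gives
\[
\frac{\lambda(tx)}{\lambda(x)}
=\frac{Q(tx)}{t\,Q(x)}\cdot\frac{F(tx)}{F(x)}
=\frac{Q(tx)}{t\,Q(x)}\exp\Bigl(-\int_{tx}^x\frac{Q(u)}u\,du\Bigr)\longrightarrow t^\gamma.
\]
If $\gamma=\infty$, then \eqref{Qforms} and the monotonicity of $\lambda$ give $(1-t)\lambda(tx)/\lambda(x)\le1/Q(x)\to0$.
\end{pf}

\section{A system with a queue}\label{queue}

Now let customers wait, and serve them in order of arrival. Assume that service is exponential and that $h\equiv\beta>0$, and put $\rho=\beta/\mu$. A customer at distance $y$ who finds $i$ customers in the system gains $c_t(x_i^e-y)$ by joining, where
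\[
x_i^e=\frac{R\mu-(i+1)c_w}{c_t\mu}.
\]
In equilibrium she joins when $y\le x_i^e$. The planner may choose a threshold for each $i$, and PoA is again the ratio of optimal to equilibrium welfare.

Theorem~4.1 of \cite{HNS} says that this ratio is unbounded. We keep the construction used there, in which $x_0^e$ has order $s^2$, $x_1^e$ has order $s$, and the planner operates a loss system. Once more, an explicit threshold can take the place of the optimal one.

\begin{Th}\label{unbounded}
In this system, fix $\beta$, $\mu$ and $c_t$. For $s>2$ let $R=c_t(2s^2-s)$ and $c_w=c_t\mu(s^2-s)$. Then
\[
\PoA\ge2\Bigl(\frac{\rho}{1+\rho}\Bigr)^2\Bigl(s-\frac1s\Bigr).
\]
In particular, $\PoA\to\infty$ as $s\to\infty$.
\end{Th}

\begin{pf}
Here $x_0^e=s^2$, $x_1^e=s$ and $x_2^e=2s-s^2<0$. In equilibrium the number of customers is a birth and death process on $\{0,1,2\}$, whose stationary probabilities satisfy
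\[
\beta s^2p_0=\mu p_1,\qquad \beta s\,p_1=\mu p_2.
\]
These are the rates at which customers join in states $0$ and $1$. Their mean gains are $c_ts^2/2$ and $c_ts/2$, respectively. Since $sp_1=p_2/\rho$, the equilibrium welfare is
\[
\frac{c_t\mu}2\bigl(s^2p_1+sp_2\bigr)
=\frac{c_t\mu s}{2}\cdot\frac{1+\rho}{\rho}\,p_2
\le\frac{c_t\mu s}{2}\cdot\frac{1+\rho}{\rho}.
\]
The planner can admit only those customers who find the system empty and are within distance $1$. This is the loss system with $x_e=s^2$ and threshold $1$, so by \eqref{basic} its welfare is at least $c_t(s^2-1)\mu\rho/(1+\rho)$. The quotient of the two bounds is the stated expression.
\end{pf}

\end{document}
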